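\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title[Influence of inequality on growth: the exact Gaussian domain]{Necessary and sufficient conditions for the asymptotic normality of the influence of Theil-like inequality on growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mergane and Lo gave a Gaussian limit for the variations of a poverty index and of a Theil-like inequality measure between two periods, and for their ratio. We determine all the income distributions for which this limit holds. We assume only the first moments that define the inequality measure, with arbitrary dependence between the periods and no regularity of the tails. The limit holds if and only if the variation of inequality has a square integrable influence function and a deterministic truncated-moment criterion is met. The criterion is also equivalent to the consistency of the plug-in variance estimator. For Theil's measure and the Generalized Entropy and Atkinson measures of positive order, when inequality has changed, it says that the income tails are $o(t^{-4/3})$. Thus infinite variances are allowed, but a square integrable influence function is not enough.
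\end{abstract}

\maketitle

\section{INTRODUCTION}\label{sec1}

A fall in poverty is judged differently according to what happened to inequality in the meantime. One way to compare the two movements is to divide the variation of a poverty index by that of an inequality measure. This ratio is estimated from surveys, and incomes have heavy tails. It is therefore useful to know exactly when its Gaussian approximation is valid.

Let $X=(X^1,X^2)$ be the positive incomes of a household at two periods, with marginal distribution functions $G_1,G_2$. Let $X_1,\dots,X_n$ be independent copies of $X$. Write $J(i)$ for a poverty index at period $i$, for instance a member of the General Poverty Index (GPI) class \cite{losall}, and $J_n(i)$ for its sample version.

For inequality, put $\mu(i)=\E X^i$ and $B(i)=\E h(X^i)$, with sample versions $\mu_n(i)$ and $B_n(i)$. A Theil-like measure \cite{ml} and its estimator are
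\[
I(i)=\varphi(\mu(i),B(i)),\qquad I_n(i)=\varphi(\mu_n(i),B_n(i)),
\]
where $\varphi(\mu,B)=\tau\big(B/h_1(\mu)-h_2(\mu)\big)$. The six standard members are the following.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
\hline
Measure & $h(x)$ & $\varphi(\mu,B)$\\ \hline
Generalized Entropy GE$(\alpha)$, $\alpha\ne0,1$ & $x^\alpha$ & $\frac{B\mu^{-\alpha}-1}{\alpha(\alpha-1)}$\\
Theil & $x\log x$ & $B/\mu-\log\mu$\\
Mean Logarithmic Deviation (MLD) & $-\log x$ & $B+\log\mu$\\
Atkinson ATK$(\alpha)$, $\alpha<1$, $\alpha\neq0$ & $x^\alpha$ & $1-B^{1/\alpha}/\mu$\\
Champernowne & $\log x$ & $1-e^B/\mu$\\
Kolm, $\alpha>0$ & $e^{-\alpha x}$ & $\mu+\alpha^{-1}\log B$\\ \hline
\end{tabular}
\end{center}

Let $\Delta$ denote the variation from period 1 to period 2, and put $R=\Delta J/\Delta I$ and $R_n=\Delta J_n/\Delta I_n$. The main theorem of Mergane and Lo \cite[Theorem 4]{ml} gives Gaussian limits at rate $\sqrt n$ for $(\Delta J_n,\Delta I_n)$ and for $R_n$. On the inequality side it is stated under finite means and a square integrable influence function of $\Delta I$. Its proof, however, treats each of the four sample means as $\sqrt n$-consistent, which amounts to second moments of $X^i$ and $h(X^i)$.

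These second moments are assumed explicitly, measure by measure, in \cite{mkbl}. The representation method has been extended to other indices \cite{portal,lkd}, and comparisons from overlapping samples are treated in \cite{dh}. These works start from a Gaussian representation at each period, and they give sufficient conditions. Rates in the multivariate delta method are obtained in \cite{pm}. Under infinite variance, stable limits for power-law incomes are studied in \cite{ftc}, and inference based on group $t$-statistics in \cite{iks}. For general estimators, \cite{liwu} relates the validity of sandwich variances to the variance of the remainder, assuming that the variance of the influence function is consistently estimated. We know of no earlier necessary and sufficient condition for the theorem of \cite{ml}.

We give such a condition. It takes its simplest form for Theil's measure, and for GE$(\alpha)$ and ATK$(\alpha)$ with $\alpha>0$. Let $F_I$ be the influence function of $\Delta I$, and let $\Delta I\ne0$ and $\Delta J\ne0$. Then $\sqrt n(R_n-R)$ has a normal limit if and only if
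\begin{equation}\label{head}
\E F_I^2<\infty\qquad\text{and}\qquad t^{4/3}\,\PP(X^1+X^2>t)\longrightarrow0\quad(t\to\infty).
\end{equation}
This follows from an exact criterion for the delta method, whose proof applies to any analytic function of the mean of integrable random vectors.

Several ingredients have known antecedents. The exponent $4/3$ occurs in a sufficient moment condition for the central limit theorem for $U$-statistics \cite{kb}, and necessity results for degenerate $U$-statistics are in \cite{gz}. Normalizing by directional truncated second moments goes back to Hahn and Klass \cite{hk}. Controlling an analytic family by finitely many Taylor coefficients is the method of the Bautin ideal; see \cite{fy}. We also use Auerbach's maximal determinant argument and a simple form of P\'olya's peaks.

Section \ref{sec2} sets out the hypotheses. Section \ref{sec3} contains the results, with commentaries and examples. The proofs are in Section \ref{sec4}, except for two auxiliary lemmas proved in Section \ref{sec5}.

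\section{Functional empirical process and representation of the indices}\label{sec2}

\subsection{The functional empirical process}
For an integrable function $f$ of $X$, let
\[
\G_n(f)=n^{-1/2}\sum_{j=1}^n\big(f(X_j)-\E f(X)\big).
\]
We identify $f$ with the random variable $f(X)$. Normal laws may be degenerate. A statistic that is undefined on an event of vanishing probability is given an arbitrary value there.

On the inequality side we assume the following.

\medskip
\noindent(HI) For $i=1,2$, the variables $X^i$ and $h(X^i)$ are integrable, and $\varphi$ is real analytic near $(\mu(i),B(i))$.
\medskip

For the six standard measures analyticity is automatic, so (HI) only says that $\mu(i)$ and $B(i)$ exist.

\subsection{Representation of the GPI}
On the poverty side we use only a linear representation.

\medskip
\noindent(HJ) There is a centered $F_J\in L^2$ with $\sqrt n(\Delta J_n-\Delta J)=\G_n(F_J)+o_\PP(1)$.
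\medskip

This is the representation derived for the GPI in the proof of \cite[Theorem 3]{ml}, from that of Lo and Sall \cite{losall}, once its integral term is moved inside $\G_n$. For confidence intervals we add:

\medskip
\noindent(HJ$'$) There are statistics $\widehat F_{J,j}$ with $n^{-1}\sum_j(\widehat F_{J,j}-F_J(X_j))^2=o_\PP(1)$.
\medskip

The usual indices satisfy both hypotheses whenever the poverty line $Z$ has $G(Z)>0$ at each period. The Foster--Greer--Thorbecke indices are means of bounded functions. The Shorrocks--Thon and Kakwani indices equal $Z^{-1}\int_0^Z\Psi(G(Z),G(y))\,dy$ with, respectively,
\[
\Psi(q,s)=1-(1-s)^2,\qquad \Psi(q,s)=q\{1-(1-s/q)^{k+1}\},
\]
where $k=1$ gives Sen's index. Their sample versions differ from the plug-in versions by $O_\PP(1/n)$. Taylor's formula and the uniform $\sqrt n$-consistency of the empirical distribution function give the influence function
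\[
x\mapsto Z^{-1}\int_0^Z\big\{\partial_q\Psi(G(Z),G(y))\,\I_{(x\le Z)}+\partial_s\Psi(G(Z),G(y))\,\I_{(x\le y)}\big\}\,dy,
\]
up to centering. It is bounded, and its plug-in estimate is uniformly consistent.

\section{Results and commentaries}\label{sec3}

\subsection{Notations}
Put
\begin{gather*}
Y=\big(X^1-\mu(1),\ h(X^1)-B(1),\ X^2-\mu(2),\ h(X^2)-B(2)\big),\\
\Phi(y)=\varphi(\mu(2)+y_3,B(2)+y_4)-\varphi(\mu(1)+y_1,B(1)+y_2).
\end{gather*}
Let $Y_j$ correspond to $X_j$ and let $\bar Y_n$ be their mean, so that $\Delta I_n=\Phi(\bar Y_n)$. Define
\[
F_I=D\Phi(0)Y,\qquad \rho(y)=\Phi(y)-\Phi(0)-D\Phi(0)y.
\]
Here $F_I$ is the function $F_I^\star$ of \cite{ml}, centered. We have
\begin{equation}\label{dec}
\sqrt n(\Delta I_n-\Delta I)=\G_n(F_I)+\sqrt n\,\rho(\bar Y_n).
\end{equation}
Let $\Gamma_I=\E F_I^2\in[0,\infty]$. When it is finite, the limiting variances in \cite{ml} are
\[
\Sigma=\Cov\big((F_J,F_I)^t\big),\qquad \Gamma=\frac{\E(F_J-RF_I)^2}{(\Delta I)^2}\quad(\Delta I\neq0).
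\]
With $\widehat F_{I,j}=D\Phi(\bar Y_n)(Y_j-\bar Y_n)$, the plug-in estimators are
\[
\widehat\Gamma_I=\frac1n\sum_{j=1}^n\widehat F_{I,j}^2,\qquad
\widehat\Gamma=\frac1{n(\Delta I_n)^2}\sum_{j=1}^n(\widehat F_{J,j}-R_n\widehat F_{I,j})^2.
\]

We leave aside the trivial case $Y=0$. We work in the linear span of the support of $Y$, identified with $\R^d$, $1\le d\le4$. Define
\begin{gather*}
\mathcal D_n=\{\xi\in\R^d:\ n\,\E\min(1,(\xi\cdot Y)^2)\le1\},\qquad
\|y\|_n=\sup_{\xi\in\mathcal D_n}|\xi\cdot y|,\\
b_n=\E\big[Y\,\I_{(\|Y\|_n\le1)}\big],\qquad
\omega_n=\sup_{\|y\|_n\le1}\big|\rho(b_n+y/n)-\rho(b_n)\big|.
\end{gather*}
By Lemma \ref{geo} these are well defined for large $n$. The number $\omega_n$ is deterministic and is computed from truncated moments of a single observation. It is the oscillation of $\rho$ over the typical range of $\bar Y_n$.

\subsection{Main theorems}
We begin with the variation of inequality. Below, $(c_n)$ denotes a sequence of constants.

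\begin{theorem}\label{t1}
Assume \textup{(HI)}.
\begin{itemize}
\item[(a)] If $\Gamma_I=\infty$, then $\sqrt n|\Delta I_n-c_n|\to\infty$ in probability for every $(c_n)$.
\item[(b)] If $\Gamma_I<\infty$, the following are equivalent:
\begin{itemize}
\item[(i)] $\sqrt n\,\omega_n\to0$;
\item[(ii)] $\sqrt n(\Delta I_n-\Delta I)=\G_n(F_I)+o_\PP(1)$;
\item[(iii)] $\sqrt n(\Delta I_n-c_n)\to_d\mathcal N(0,\Gamma_I)$ for some $(c_n)$;
\item[(iv)] $\widehat\Gamma_I\to\Gamma_I$ in probability.
\end{itemize}
\item[(c)] Let $\Gamma_I<\infty$. If $\sqrt n\,\omega_n$ is bounded, then $\sqrt n(\Delta I_n-\Delta I)$ is tight. Otherwise $\sqrt n(\Delta I_n-c_n)$ is tight for no $(c_n)$.
\end{itemize}
\end{theorem}

Next we make the criterion explicit for the standard measures. Put
\[
\Lambda=\limsup_{t\to\infty}\,t^{4/3}\,\PP(X^1+X^2>t),
\]
and consider this condition on small incomes.

\medskip
\noindent(HL) The variable $H=\sum_{i=1}^2|h(X^i)|\,\I_{(X^i\le1)}$ is square integrable.
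\medskip

It is automatic for the measures of Theil and Kolm, and for GE$(\alpha)$ and ATK$(\alpha)$ with $\alpha>0$. It holds for all six when incomes are bounded away from zero.

\begin{theorem}\label{t2}
Take one of the six standard measures, and assume \textup{(HI)}, \textup{(HL)} and $\Gamma_I<\infty$.

If $\Delta I=0$, or if the measure is \textup{MLD}, \textup{GE}$(-1)$ or Kolm's, then \textup{(i)--(iv)} hold. In every other case there are three regimes.
\begin{itemize}
\item[(a)] If $\Lambda=0$, then \textup{(i)--(iv)} hold.
\item[(b)] If $0<\Lambda<\infty$, then $\sqrt n(\Delta I_n-\Delta I)$ is tight, but $\sqrt n(\Delta I_n-c_n)$ has no normal limit, of any mean or variance, for any $(c_n)$.
\item[(c)] If $\Lambda=\infty$, then $\sqrt n(\Delta I_n-c_n)$ is tight for no $(c_n)$.
\end{itemize}
\end{theorem}

The last theorem gives the exact domain of \cite[Theorem 4]{ml}. It involves the condition
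\begin{equation}
\Gamma_I<\infty\qquad\text{and}\qquad\sqrt n\,\omega_n\to0.\tag{C}
\end{equation}

\begin{theorem}\label{t3}
Assume \textup{(HI)} and \textup{(HJ)}.
\begin{itemize}
\item[(a)] The vector $\sqrt n(\Delta J_n-\Delta J,\ \Delta I_n-\Delta I)$ is tight only if $\Gamma_I<\infty$. It converges to $\mathcal N_2(0,\Sigma)$ if and only if \textup{(C)} holds.
\item[(b)] If $\Delta I\ne0$ and \textup{(C)} holds, then $\sqrt n(R_n-R)\to_d\mathcal N(0,\Gamma)$. If also \textup{(HJ$'$)} holds and $\Gamma>0$, then
\[
\sqrt n\,(R_n-R)/\widehat\Gamma^{1/2}\to_d\mathcal N(0,1).
\]
\item[(c)] Let $\Delta I\ne0$ and $\Delta J\ne0$. Then $\sqrt n(R_n-R)$ is tight, or has a normal limit, exactly when $\sqrt n(\Delta I_n-\Delta I)$ has the same property. It converges to $\mathcal N(0,\Gamma)$ if and only if \textup{(C)} holds.

In particular, for a standard measure other than \textup{MLD}, \textup{GE}$(-1)$ and Kolm's, and under \textup{(HL)}, it has a normal limit if and only if \eqref{head} holds.
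\end{itemize}
\end{theorem}

\subsection{Commentaries and applications}

If $\E|Y|^2<\infty$, then $\|y\|_n\le1$ implies $|y|=O(\sqrt n)$, so (C) holds. This is the classical case. Theorem \ref{t2} goes well beyond it. For GE$(\alpha)$ with $\alpha\ge4/3$, (HI) already gives $\Lambda=0$. Hence $\Gamma_I<\infty$ is necessary and sufficient, and the usual moment of order $2\alpha$ is not needed.

Under (HJ$'$), Theorem \ref{t3} also shows that studentization costs no further assumption. Whenever the joint limit holds, $\Delta I\neq0$ and $\Gamma>0$, the interval $R_n\pm z_{1-\epsilon/2}(\widehat\Gamma/n)^{1/2}$ has asymptotic level $1-\epsilon$.

The conditions $\Gamma_I<\infty$ and $\E|Y|^2=\infty$ are compatible only when extreme incomes at the two periods offset each other in $F_I$. This is a strong requirement on the dependence. It places no restriction on the first marginal.

\begin{proposition}\label{exist}
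Take a standard measure other than Kolm's, and any law of $X^1$ satisfying the requirements of \textup{(HI)} and \textup{(HL)} for $i=1$. There is a joint law with this first marginal such that \textup{(HI)} and \textup{(HL)} hold, $\Gamma_I<\infty$, $\Delta I\ne0$ and $X^2\le C(1+X^1)$ for some constant $C$.
\end{proposition}

Pareto marginals then show that all three regimes of Theorem \ref{t2} occur, for instance for Theil's measure.

\subsubsection*{An example with an explicit non-Gaussian limit}
Take Champernowne's measure. Let $\PP(\zeta>t)=t^{-\kappa}$ for $t\ge1$, with $1<\kappa<2$, and let $\eta$ be standard exponential. The function $x\mapsto\sqrt x/(x+\E\zeta)^2$ vanishes at $0$ and at $\infty$, so it takes equal values at some $x_1\neq x_2$. Let $X=(\zeta,\zeta)$ or $X=(x_1\eta,x_2\eta)$, each with probability $1/2$. Both marginal distribution functions are continuous and increasing.

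Here $\mu(i)=(x_i+\E\zeta)/2$, and $e^{B(i)}$ is proportional to $\sqrt{x_i}$. Thus $\lambda=e^{B(i)}/\mu(i)^2$ does not depend on $i$, and $\Delta I=\lambda(\mu(1)-\mu(2))\ne0$. Up to a constant,
\[
F_I=\lambda\{X^2-X^1-\mu(2)\log X^2+\mu(1)\log X^1\},
\]
which has moments of all orders. Let $J$ be the headcount ratio with a common poverty line, so that $\Delta J\neq0$. For $\kappa>4/3$, Theorem \ref{t3} gives the Gaussian limit although incomes have infinite variance.

Now let $\kappa<4/3$ and $u_i=\mu_n(i)-\mu(i)$. Then $n^{1-1/\kappa}u_1\to_dS$, a nondegenerate $\kappa$-stable variable, while $u_2-u_1$ and $B_n(i)-B(i)$ are $O_\PP(n^{-1/2})$. Since $\partial_\mu^2\varphi(\mu(i),B(i))=-2\lambda/\mu(i)$, Taylor's formula gives
\[
\Delta I_n-\Delta I=-\frac{\Delta I+o_\PP(1)}{\mu(1)\mu(2)}\,u_1^2+O_\PP(n^{-1/2}).
\]
Consequently
\[
n^{2-2/\kappa}(R_n-R)\to_d\frac{R\,S^2}{\mu(1)\mu(2)}.
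\]
The rate is slower than $\sqrt n$ and the limit is one-sided. So the moment hypotheses stated in Theorems 2 and 4 of \cite{ml} need a supplement, and (C) is the weakest possible one.

\section{Proofs of the theorems}\label{sec4}

The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always large.

\subsection{Preliminary lemmas}
The first two lemmas are proved in Section \ref{sec5}.

\begin{lemma}\label{ana}
Let $\rho$ be real analytic near $0\in\R^d$. Let $\beta_n\to0$ be vectors, $M_n\to0$ matrices and $s_n>0$. Suppose that the functions
\[
g_n(z)=\{\rho(\beta_n+M_nz)-\rho(\beta_n)\}/s_n
\]
are uniformly bounded on a fixed neighborhood of $0$. Then every subsequence has a further subsequence along which $g_n$ converges to a polynomial, uniformly on compact sets and with all derivatives. In particular, $g_n$ and each of its derivatives are bounded on each compact set as $n\to\infty$.
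\end{lemma}

\begin{lemma}\label{id}
Let $W$ be a centered infinitely divisible vector with L\'evy measure $\nu$. Let $V$ be the linear span of its support, and let $p$ be a polynomial.
\begin{itemize}
\item[(a)] If $p(W)=0$ a.s., then $p=0$ on $V$.
\item[(b)] If $D^2p(0)[x,x]\ne0$ for some $x$ in the support of $\nu$, then
$\PP(|p(W)|>ck^2)\ge e^{-Ck\log k}$ for all large integers $k$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{geo}
For large $n$, $\|\cdot\|_n$ is a norm, nonincreasing in $n$, and the following hold.
\begin{itemize}
\item[(a)] $\|y\|_n\le C|y|/\sqrt n$, and $\sup_{\|y\|_n\le1}|y|=o(n)$.
\item[(b)] There is an invertible matrix $A_n$ with $|A_ny|_\infty\le\|y\|_n\le d\,|A_ny|_\infty$.
\item[(c)] $n\,\E\min(1,\|Y\|_n^2)\le16$, $b_n\to0$ and $\omega_n\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
The sets $\mathcal D_n$ are closed and decreasing. Since the support of $Y$ spans $\R^d$, compactness of the unit sphere gives $\E\min(1,(\xi\cdot Y)^2)\ge c\min(1,|\xi|^2)$. Hence $\mathcal D_n$ lies in a ball of radius $C/\sqrt n$. For fixed $t$, the variable $n\min(1,t^2|Y|^2/n^2)$ tends to $0$ and is at most $t|Y|$. By dominated convergence, $\mathcal D_n$ eventually contains the ball of radius $t/n$. This proves (a).

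Choose the rows $\xi_1,\dots,\xi_d$ of $A_n$ in $\mathcal D_n$ so as to maximize $|\det A_n|$. By Cramer's rule, each $\xi\in\mathcal D_n$ is a combination of these rows with coefficients in $[-1,1]$. This gives (b), and also
\[
\min(1,\|Y\|_n^2)\le d\sum_{k=1}^d\min(1,(\xi_k\cdot Y)^2).
\]
The expectation of the right side is at most $d^2/n\le16/n$. Then $b_n=-\E[Y\I_{(\|Y\|_n>1)}]\to0$, and $\omega_n\to0$ by (a).
\end{proof}

The next lemma separates the two terms of \eqref{dec}.

\begin{lemma}\label{cond}
\textup{(a)} If $\Gamma_I=\infty$, then $\sup_x\PP(\sqrt n|\Delta I_n-x|\le K)\to0$ for each $K$.

\textup{(b)} Let $\psi\in L^2$ be centered, $r\ne0$, and $T_n=\sqrt n(\rho(\bar Y_n)-c_n)$. Then $\G_n(\psi)+rT_n$ has a normal limit if and only if $T_n$ has one. It converges to $\mathcal N(0,\E\psi^2)$ if and only if $T_n=o_\PP(1)$.
\end{lemma}

\begin{proof}
Let $K_M=\{|Y|\le M\}$ with $M$ large, and put $f^M=(f-\E[f\mid K_M])\I_{K_M}$. Let $\mathcal F_n$ be the $\sigma$-field recording which observations fall outside $K_M$, together with their values. Then $\G_n(f-f^M)$ is $\mathcal F_n$-measurable. Given $\mathcal F_n$, the variable $\sqrt n\,\G_n(f^M)$ is a sum of $N_n$ centered i.i.d.\ terms, and $N_n/n\to\PP(K_M)$ a.s. So, for $f^M\in L^2$, the conditional law of $\G_n(f^M)$ converges a.s.\ to $\mathcal N(0,\E(f^M)^2)$.

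The vector $\widetilde Y_n=\bar Y_n-n^{-1/2}\G_n(Y^M)$ is $\mathcal F_n$-measurable. Since $Y^M$ is bounded, $\bar Y_n\to0$ and $D\rho(0)=0$, we have
\begin{equation}\label{tilde}
\sqrt n\{\rho(\bar Y_n)-\rho(\widetilde Y_n)\}=o_\PP(1).
\end{equation}

By \eqref{dec} and \eqref{tilde}, $\sqrt n\,\Delta I_n$ is the sum of $\G_n(F_I^M)$, an $\mathcal F_n$-measurable variable and $o_\PP(1)$. The upper limit in (a) is therefore at most $(2K+2)\{2\pi\E(F_I^M)^2\}^{-1/2}$. As $M\to\infty$, $\E(F_I^M)^2\to\Gamma_I$. This proves (a).

For (b), replace $\psi$ by $\psi^M$, use \eqref{tilde}, and condition on $\mathcal F_n$. Since $\psi^M\to\psi$ in $L^2$ as $M\to\infty$, we obtain for every real $t$
\[
\E e^{\mathrm it(\G_n(\psi)+rT_n)}-e^{-t^2\E\psi^2/2}\,\E e^{\mathrm itrT_n}\to0.
\]
L\'evy's continuity theorem gives both assertions.
\end{proof}

\subsection{A rescaling}\label{resc}
Fix an integer $L\ge1$ and put $m=Ln$. Let $\Omega_n$ be the event that $\|Y_j\|_m\le1$ for all $j\le n$. By Lemma \ref{geo}, $q_n=\PP(\|Y\|_m>1)\le16/m$, so
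\begin{equation}\label{omega}
\liminf\PP(\Omega_n)\ge e^{-16/L}.
\end{equation}
Write $\PP'$ and $\E'$ for probability and expectation given $\Omega_n$. Set
\begin{gather*}
U_j=A_mY_j,\qquad W_n=\sum_{j=1}^nU_j-nA_mb_m,\\
f_n(z)=\rho(b_m+A_m^{-1}z/n)-\rho(b_m),\qquad
Q_n=\frac1n\sum_{j=1}^n\big(D\rho(\bar Y_n)Y_j\big)^2.
\end{gather*}
Then
\begin{equation}\label{rep}
\rho(\bar Y_n)=\rho(b_m)+f_n(W_n),\qquad Q_n=n\sum_{j=1}^n(\nabla f_n(W_n)\cdot U_j)^2.
\end{equation}
Lemma \ref{geo} gives $A_m^{-1}/n\to0$ and
\begin{equation}\label{small}
|f_n(z)|\le\omega_m\qquad\text{for }|z|_\infty\le1/(dL).
\end{equation}
It also gives
\begin{equation}\label{zn}
z_n:=nA_m(b_n-b_m)=-n\,\E\big[A_mY\,\I_{(\|Y\|_m\le1<\|Y\|_n)}\big],\qquad|z_n|_\infty\le16.
\end{equation}

Under $\PP'$ the $U_j$ are i.i.d., with $|U_j|_\infty\le1$ and $n\E'|U_1|^2\le C$. Moreover $\E'U_1=A_mb_m/(1-q_n)$ and $\sqrt n|A_mb_m|\le C|b_m|\to0$. Hence $\E'W_n\to0$, and the covariance of $W_n$ is $n\E'U_1U_1^t+o(1)$. By Rosenthal's inequality, every moment of $W_n$ and of $\sum_j|U_j|^2$ is bounded.

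Every subsequence therefore has a further one along which, under $\PP'$,
\begin{equation}\label{lim}
W_n\to_dW\ \text{with all moments},\qquad \E W=0,\qquad n\E'U_1U_1^t\to\Cov W.
\end{equation}
By the classical theory of null arrays \cite[Chapter 15]{kal}, $W$ is infinitely divisible, and $n\PP'(U_1\in\cdot)$ converges vaguely on $\R^d\setminus\{0\}$ to its L\'evy measure $\nu$. Let $V$ be the span of the support of $W$, which is the range of $\Cov W$.

\subsection{The remainder}

\begin{proposition}\label{rem}
The following are equivalent:
\begin{itemize}
\item[(1)] $\omega_n=o(n^{-1/2})$;
\item[(2)] $\rho(\bar Y_n)=o_\PP(n^{-1/2})$;
\item[(3)] $\rho(\bar Y_n)-c_n=o_\PP(n^{-1/2})$ for some $(c_n)$;
\item[(4)] $Q_n=o_\PP(1)$.
\end{itemize}
Statements \textup{(1)--(3)} remain equivalent with $O$ in place of $o$.
\end{proposition}

\begin{proof}
\emph{Step 1: \textup{(1)} implies \textup{(2)} and \textup{(4)}.}
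Let $s_n=\omega_m+1/n$. By \eqref{small} and Lemma \ref{ana}, $f_n$ and $\nabla f_n$ are $O(s_n)$ on compact sets. For $L=2$, \eqref{zn} yields
\[
|\rho(b_n)-\rho(b_{2n})|=|f_n(z_n)|\le C(\omega_{2n}+1/n).
\]
Summing along $n,2n,4n,\dots$ gives $\rho(b_n)=o(n^{-1/2})$. For any fixed $L$, \eqref{rep} now shows that under $\PP'$
\[
\rho(\bar Y_n)=o(n^{-1/2})+O_{\PP'}(s_n),\qquad Q_n=O_{\PP'}(ns_n^2).
\]
Letting $L\to\infty$ in \eqref{omega} proves (2) and (4). The same argument gives (1)$\Rightarrow$(2) in the $O$ version. The implication (2)$\Rightarrow$(3) is trivial.

\emph{Step 2: if \textup{(1)} fails, a nonconstant polynomial appears.}
Choose a subsequence on which $\sqrt n\,\omega_n\ge c$. In the $O$ version, choose it so that $\sqrt n\,\omega_n\to\infty$. Since $\omega_n\to0$, we may replace each of its terms $n$ by an index at which $\omega$ is maximal over $[n,\infty)$. This does not decrease $\sqrt n\,\omega_n$, and it ensures that $\omega_{n'}\le\omega_n$ for all $n'\ge n$.

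Take $L=32$ and $g_n=f_n/\omega_n$. By \eqref{small} and Lemma \ref{ana}, we may assume that $g_n$ converges to a polynomial $p$ and that \eqref{lim} holds. Let $y_n$ attain the supremum defining $\omega_n$, and put $z_n'=A_my_n$. Then $|z_n'|_\infty\le1$ and
\[
|g_n(z_n+z_n')-g_n(z_n)|=1.
\]
We may assume that $z_n\to z$ and $z_n'\to z'$. We claim that $z,z'\in V$.

Let $\xi\perp V$. By \eqref{lim},
\[
\varepsilon_n:=n\,\E\big[(\xi\cdot A_mY)^2\I_{(\|Y\|_m\le1)}\big]\to0.
\]
The Cauchy--Schwarz inequality in \eqref{zn} gives $|\xi\cdot z_n|\le4\sqrt{\varepsilon_n}$. For fixed $t>0$, eventually
\[
n\,\E\min(1,(t\xi\cdot A_mY)^2)\le t^2\varepsilon_n+nq_n\le t^2\varepsilon_n+\tfrac12\le1.
\]
Thus $tA_m^{\,t}\xi\in\mathcal D_n$, the superscript denoting the transpose, and $|\xi\cdot z_n'|\le\|y_n\|_n/t\le1/t$. This proves the claim. Since $|p(z+z')-p(z)|=1$, \emph{the polynomial $p$ is not constant on $V$}.

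\emph{Step 3: this contradicts \textup{(3)}.}
Under either version of (3), \eqref{omega} and \eqref{rep} show that $g_n(W_n)$ differs from a constant sequence by $o_{\PP'}(1)$. Then $p(W)$ is a.s.\ constant. By Lemma \ref{id}(a), $p$ is constant on $V$, a contradiction.

\emph{Step 4: it also contradicts \textup{(4)}.}
Under (4),
\[
\sum_j(\nabla g_n(W_n)\cdot U_j)^2=Q_n/(n\omega_n^2)=o_{\PP'}(1).
\]
Since $W_n$ and $\sum_j|U_j|^2$ are tight, we may replace $g_n$ by $p$. The resulting sum is bounded in $L^2(\PP')$, so its mean tends to zero:
\[
n\,\E'(\nabla p(W_n)\cdot U_1)^2\to0.
\]
The vector $W_n-U_1$ is independent of $U_1$ and converges to $W$ with all moments. Put $\Theta(u)=\E(\nabla p(W+u)\cdot u)^2$. Uniformly for $|u|_\infty\le1$,
\[
\E'(\nabla p(W_n-U_1+u)\cdot u)^2=\Theta(u)+o(1)|u|^2.
\]
Hence $n\E'\Theta(U_1)\to0$.

By Lemma \ref{id}(a), $q\mapsto(\E q(W)^2)^{1/2}$ is a norm on the finite-dimensional space of polynomials on $V$ of degree at most $\deg p$. Translations by vectors in a bounded subset of $V$, and their inverses, are uniformly bounded for this norm. With $\Pi$ the orthogonal projection on $V$, we get for $|u|_\infty\le1$
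\[
\Theta(u)^{1/2}+C|u-\Pi u|\ \ge\ \Theta(\Pi u)^{1/2}\ \ge\ c\,\{\E(\nabla p(W)\cdot\Pi u)^2\}^{1/2}.
\]
Square this and integrate against $n\PP'(U_1\in du)$. By \eqref{lim}, $n\E'|U_1-\Pi U_1|^2\to0$, and in the limit
\[
\E\big[\nabla p(W)^t\,(\Cov W)\,\nabla p(W)\big]=0.
\]
So $\nabla p(W)\cdot v=0$ a.s.\ for each $v\in V$. By Lemma \ref{id}(a), these derivatives vanish on $V$. Again $p$ is constant on $V$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}
Part (a) is Lemma \ref{cond}(a). Part (c) follows from \eqref{dec} and the $O$ version of Proposition \ref{rem}. In part (b), (i) is (1) and (ii) is (2), while (iii) is equivalent to (3) by Lemma \ref{cond}(b).

It remains to compare (iv) with (4). We have
\[
\widehat\Gamma_I=\Gamma_I+Q_n+2C_n+o_\PP(1),\qquad C_n=\frac1n\sum_jF_I(X_j)\,D\rho(\bar Y_n)Y_j.
\]
The terms of $C_n$ with $|Y_j|\le M$ contribute $o_\PP(1)$. The others contribute at most
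\[
\big\{\E[F_I^2\I_{(|Y|>M)}]+o_\PP(1)\big\}^{1/2}Q_n^{1/2}.
\]
As $M$ is arbitrary, $\widehat\Gamma_I-\Gamma_I=Q_n+o_\PP(1)(1+Q_n^{1/2})$. Hence (iv) and (4) are equivalent. \qed

\subsection{Proof of Theorem \ref{t2}}
Write $\bar Y_n=(u_1,w_1,u_2,w_2)$. For Kolm's measure $h$ is bounded and $\rho(\bar Y_n)=O(w_1^2+w_2^2)=O_\PP(1/n)$, so (ii) holds.

The other measures are scale invariant. Dividing $X^i$ by $\mu(i)$ changes neither $\Delta I_n$ nor $F_I$. It preserves (HI), (HL), and whether $\Lambda$ is zero, finite or infinite. We therefore assume $\mu(i)=1$, and we put $T=\max(X^1,X^2,e)$. We may compute $\Lambda$ from the tail of $T$.

For MLD we have $\log X^i\in L^2$, so $\Gamma_I<\infty$ gives $X^2-X^1\in L^2$. Then
\[
\rho(\bar Y_n)=\log(1+u_2)-\log(1+u_1)-(u_2-u_1)=o_\PP(1)(u_2-u_1)=o_\PP(n^{-1/2}).
\]
For GE$(-1)$ we have $h(X^i)\in L^2$, and $\rho(\bar Y_n)=(u_2w_2-u_1w_1)/2=o_\PP(n^{-1/2})$. The remaining measures form two classes.

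\smallskip
\emph{The sublinear class} consists of GE$(\alpha)$ with $\alpha<1$, $\alpha\ne-1$, and the measures of Atkinson and Champernowne. Here
\[
\varphi(\mu,B)=\text{const}+\lambda(B)\mu^{-\gamma},\qquad\gamma(\gamma+1)\ne0,
\]
with $\gamma=\alpha$ for GE and $\gamma=1$ otherwise. The numbers $\lambda_i=\lambda(B(i))$ are nonzero, $\Delta I=\lambda_2-\lambda_1$, and $h'(x)\to0$ as $x\to\infty$.

\smallskip
\emph{The superlinear class} consists of GE$(\alpha)$ with $\alpha>1$ and Theil's measure, for which we set $\alpha=1$. After an affine change of $\varphi$,
\[
\varphi(\mu,B)=B\mu^{-\alpha}+r(\mu),\qquad h(x)=x\ell(x).
\]
For GE, $r=0$ and $\ell(x)=x^{\alpha-1}$. For Theil, $r=-\log$ and $\ell=\log$. Put $\delta=\Delta I=B(2)-B(1)$ and $k_i=\alpha B(i)-r'(1)$. Then
\begin{equation}\label{FI}
F_I=h(X^2)-h(X^1)-k_2X^2+k_1X^1+\text{const},\qquad k_2-k_1=\alpha\delta.
\end{equation}
Since $\ell$ increases, $|h(X^2)-h(X^1)|\ge|X^2-X^1|\,\ell(T)$ when $T>e$. As $\ell(T)\geq1$, it follows that
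\begin{equation}\label{diff}
|X^2-X^1|\le|F_I|+C\,T/\ell(T).
\end{equation}

\smallskip
\emph{Step 1: the case $\Delta I=0$.}
Here $B(1)=B(2)$, so $F_I$ is a linear combination of $X^2-X^1$ and $h(X^2)-h(X^1)$. Let $\eta>0$. In the sublinear class the first coefficient is nonzero and
\[
|h(X^2)-h(X^1)|\le\eta|X^2-X^1|+C_\eta+H.
\]
In the superlinear class the second coefficient is nonzero and
\[
|X^2-X^1|\le\eta|h(X^2)-h(X^1)|+C_\eta.
\]
Taking $\eta$ small shows that both differences are in $L^2$. Now $\rho(\bar Y_n)=\rho_0(u_2,w_2)-\rho_0(u_1,w_1)$ for a single smooth function $\rho_0$ with $D\rho_0(0)=0$. The two arguments differ by $O_\PP(n^{-1/2})$, so (ii) holds. From now on $\Delta I\ne0$.

\smallskip
\emph{Step 2: upper bounds.}
Suppose $\Lambda=0$. Let $g(t)=t^\beta(\log t)^\sigma$ with $2/3<\beta<4/3$. Let $\zeta$ be a function of $X$ with $|\zeta|\le Cg(T)+\zeta'$, where $0\le\zeta'\in L^2$. We claim that
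\begin{equation}\label{mz}
\bar\zeta_n-\E\zeta=o_\PP\big(g(n^{3/4})/n\big).
\end{equation}
Split $\zeta$ into a part bounded by $\zeta'$ and a part bounded by $Cg(T)$. The first contributes $O_\PP(n^{-1/2})$, which suffices because $\beta>2/3$. With $t=n^{3/4}$, the second contributes in $L^1$ at most
\[
C\,\E[g(T)\I_{(T>t)}]+C\{n^{-1}\E[g(T)^2\I_{(T\le t)}]\}^{1/2}.
\]
Summation over dyadic ranges of $T$ shows that the two expectations are $o(g(t)t^{-4/3})$ and $o(g(t)^2t^{-4/3})$. This proves \eqref{mz}. In particular $u_i=o_\PP(n^{-1/4})$.

In the sublinear class $|h(X^i)|\le CT+H$. So also $w_i=o_\PP(n^{-1/4})$, and $\rho(\bar Y_n)=O(|\bar Y_n|^2)=o_\PP(n^{-1/2})$.

In the superlinear class,
\[
\rho(\bar Y_n)=w_2\{(1+u_2)^{-\alpha}-1\}-w_1\{(1+u_1)^{-\alpha}-1\}+O(u_1^2+u_2^2).
\]
Hence, with probability tending to one,
\[
|\rho(\bar Y_n)|\le C\big(|w_2-w_1|\,|u_2|+|w_1|\,|u_2-u_1|+u_1^2+u_2^2\big).
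\]
By \eqref{FI}, $w_2-w_1=k_2u_2-k_1u_1+O_\PP(n^{-1/2})$. Only the term $|w_1|\,|u_2-u_1|$ remains to be bounded.

If $\alpha\ge4/3$, then $(T/\ell(T))^2\le T^\alpha$ is integrable. So \eqref{diff} gives $u_2-u_1=O_\PP(n^{-1/2})$, while $w_1=o_\PP(1)$. If $1\le\alpha<4/3$, apply \eqref{mz} to $w_1$ with $g(t)=t\ell(t)$, and to $u_2-u_1$ with $g(t)=t/\ell(t)$. The factors $\ell$ cancel, and the product is $o_\PP(n^{3/2}/n^2)$.

This proves (a). If $\Lambda<\infty$, the same estimates hold with $O$ in place of $o$, which proves the tightness in (b).

\smallskip
\emph{Step 3: a lower bound on the curvature.}
Suppose $\Lambda>0$. In the superlinear class this forces $\alpha<4/3$. Let $a_n=\inf\{t:\PP(T>t)\le1/n\}$, so that $a_n\to\infty$ and $a_n=o(n)$. For $\varepsilon>0$ put
\[
\mathcal E_n=\{\varepsilon n^{3/4}<T\le a_n,\ \ \|Y\|_n\le1,\ \ |F_I|+H\le\sqrt n\}.
\]
Since $|F_I|+H\in L^2$, Lemma \ref{geo} gives $\PP(\mathcal E_n)\ge\PP(T>\varepsilon n^{3/4})-18/n$. Also $\limsup n\PP(T>\varepsilon n^{3/4})=\Lambda\varepsilon^{-4/3}$. Consequently
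\begin{equation}\label{mass}
\Lambda\varepsilon^{-4/3}>19\quad\Longrightarrow\quad\PP(\mathcal E_n)\ge1/n\ \text{ for infinitely many }n.
\end{equation}
We show that there is $c_0>0$, independent of $\varepsilon$, such that for large $n$
\begin{equation}\label{hess}
|D^2\rho(b_n)[Y,Y]|\ge c_0T^2\qquad\text{on }\mathcal E_n.
\end{equation}
All $o$-terms below are uniform on $\mathcal E_n$, where $|F_I|+H=o(T)$.

In the sublinear class $h(X^i)=o(T)$. Hence $F_I=o(T)$ gives $\lambda_2X^2=\lambda_1X^1+o(T)$, and in particular $X^1\ge cT$. Since $b_n\to0$,
\begin{align*}
D^2\rho(b_n)[Y,Y]&=\gamma(\gamma+1)\{\lambda_2(X^2)^2-\lambda_1(X^1)^2\}+o(T^2)\\
&=\gamma(\gamma+1)(\lambda_1X^1)^2(\lambda_2^{-1}-\lambda_1^{-1})+o(T^2).
\end{align*}
This is \eqref{hess}, because $\lambda_1\ne\lambda_2$.

In the superlinear class, \eqref{diff} gives $X^i=(1+o(1))T$. By \eqref{FI}, and then by the mean value theorem with $h'(x)\sim\alpha\ell(x)$,
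\[
h(X^2)-h(X^1)=(\alpha\delta+o(1))T,\qquad X^2-X^1=(\delta+o(1))T/\ell(T).
\]
Write $Y=(x_1,v_1,x_2,v_2)$. It follows that
\begin{equation}\label{cross}
x_2v_2-x_1v_1=x_2(v_2-v_1)+v_1(x_2-x_1)=((\alpha+1)\delta+o(1))T^2.
\end{equation}
Let $m_1-1$ and $m_2-1$ be the first and third coordinates of $b_n$. Differentiating $\varphi$ twice,
\begin{equation}\label{second}
D^2\rho(b_n)[Y,Y]=-2\alpha\Big(\frac{x_2v_2}{m_2^{\alpha+1}}-\frac{x_1v_1}{m_1^{\alpha+1}}\Big)+(\alpha(\alpha+1)\delta+o(1))T^2.
\end{equation}
We have $|m_2-m_1|\le\E[|X^2-X^1|\,\I_{(\|Y\|_n>1)}]$. Apply \eqref{diff} and split according to whether $T>a_n$. Since $\ell(t)$ and $t/\ell(t)$ increase on $[e,\infty)$,
\[
\ell(a_n)|m_2-m_1|\le C\Big(\frac{\ell(a_n)}{\sqrt n}+\E[T\I_{(T>a_n)}]+\frac{a_n}n\Big)\to0.
\]
As $|x_1v_1|\le CT^2\ell(a_n)$, we may replace $m_1$ by $m_2$ in \eqref{second} at a cost $o(T^2)$. By \eqref{cross}, we obtain
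\[
D^2\rho(b_n)[Y,Y]=(-\alpha(\alpha+1)\delta+o(1))T^2,
\]
which proves \eqref{hess}.

\smallskip
\emph{Step 4: conclusion.}
Suppose that $\Lambda>0$ and that $\sqrt n(\Delta I_n-c_n)$ is tight. By Theorem \ref{t1}(c), $\sqrt n\,\omega_n$ is bounded. Use the rescaling of Subsection \ref{resc} with $L=1$, and put $g_n=\sqrt nf_n$. Lemma \ref{ana} applies, so $D^2g_n(0)$ is bounded. On $\mathcal E_n$ we have $|A_nY|_\infty\le1$ and, by \eqref{hess},
\begin{equation}\label{curv}
|D^2g_n(0)[A_nY,A_nY]|=n^{-3/2}|D^2\rho(b_n)[Y,Y]|\ge c_0\varepsilon^2.
\end{equation}
If $\Lambda=\infty$, then \eqref{mass} allows arbitrarily large $\varepsilon$, a contradiction. This proves (c).

If $\Lambda<\infty$, fix $\varepsilon$ small enough for \eqref{mass}. Pass to a subsequence on which $\PP(\mathcal E_n)\ge1/n$, $g_n$ converges to a polynomial $p$, and \eqref{lim} holds. The compact set
\[
K=\{|x|_\infty\le1:\ |D^2p(0)[x,x]|\ge c_0\varepsilon^2/2\}
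\]
does not contain $0$. By \eqref{curv}, $n\PP'(U_1\in K)\ge1$ eventually. Hence $\nu(K)\ge1$, and Lemma \ref{id}(b) applies to $p(W)$.

Suppose that $\sqrt n(\Delta I_n-c_n)$ had a normal limit. By Lemma \ref{cond}(b), the variable $T_n=\sqrt n(\rho(\bar Y_n)+\Delta I-c_n)$ would converge in law to a normal variable $N$. By \eqref{rep}, $T_n=g_n(W_n)+c_n'$ for some constants $c_n'$. These are bounded, by tightness under $\PP'$, so we may assume $c_n'\to c'$. Then \eqref{omega} gives
\[
\PP(|p(W)+c'|>t)\le e^{16}\,\PP(|N|\ge t)\qquad(t>0).
\]
This contradicts Lemma \ref{id}(b), and (b) is proved. \qed

\subsection{Proof of Theorem \ref{t3}}
Under (C), Theorem \ref{t1} and (HJ) show that the vector in (a) equals $(\G_n(F_J),\G_n(F_I))+o_\PP(1)$. It therefore converges to $\mathcal N_2(0,\Sigma)$. The other assertions of (a) follow by applying Theorem \ref{t1} to its second coordinate.

Let $\Delta I\ne0$. We have $\Delta I_n\to\Delta I$ a.s., and
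\begin{equation}\label{ratio}
\Delta I_n\,(R_n-R)=(\Delta J_n-\Delta J)-R\,(\Delta I_n-\Delta I).
\end{equation}
This gives the first limit in (b). Under (C), Proposition \ref{rem} yields
\[
\frac1n\sum_j(\widehat F_{I,j}-F_I(X_j))^2\le2Q_n+2(D\Phi(\bar Y_n)\bar Y_n)^2=o_\PP(1).
\]
With (HJ$'$) it follows that $\widehat\Gamma\to\Gamma$ in probability, and (b) is proved.

Finally let $R\ne0$. By \eqref{ratio} and (HJ), the two sequences in (c) are tight together, and their tightness forces $\Gamma_I<\infty$. In that case
\[
\Delta I_n\sqrt n(R_n-R)=\G_n(F_J-RF_I)-R\sqrt n\,\rho(\bar Y_n)+o_\PP(1).
\]
Apply Lemma \ref{cond}(b) to this identity and to \eqref{dec}. Each sequence has a normal limit exactly when $\sqrt n\,\rho(\bar Y_n)$ has one. The limit for the ratio is $\mathcal N(0,\Gamma)$ exactly when $\sqrt n\,\rho(\bar Y_n)=o_\PP(1)$, that is, under (C). The last assertion follows from Theorem \ref{t2}. \qed

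\subsection{Proof of Proposition \ref{exist}}
Assume $\mu(1)=1$ and put $\theta_1=B(1)$. The function $h$ is strictly convex or strictly concave. So we can choose $\theta_2\ne\theta_1$ such that $(1,\theta_2)$ is interior to the convex hull of its graph. Put
\[
F_i(x)=\partial_\mu\varphi(1,\theta_i)\,x+\partial_B\varphi(1,\theta_i)\,h(x).
\]
Both functions are eventually increasing. They are asymptotic to positive multiples of $h(x)$ in the superlinear class, and of $x$ otherwise. Thus $\chi=F_2^{-1}\circ F_1$ is defined for large $x$, and $cx\le\chi(x)\le Cx$.

On $\{X^1>t\}$ put $X^2=\chi(X^1)$. On $\{X^1\le t\}$ put $X^2=\zeta$, where $\zeta$ is independent of $X^1$ and takes finitely many positive values. To obtain $(\mu(2),B(2))=(1,\theta_2)$, the pair $(\E\zeta,\E h(\zeta))$ must equal a point that tends to $(1,\theta_2)$ as $t\to\infty$. Such a $\zeta$ exists for large $t$.

Then $\Delta I\ne0$. The function $F_I$ is constant on $\{X^1>t\}$ and bounded by $C(1+H)$ elsewhere, so $\Gamma_I<\infty$. \qed

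\section{Appendix}\label{sec5}

\subsection{Proof of Lemma \ref{ana}}
Write $\rho(\beta+y)-\rho(\beta)=\sum_{k\ge1}\rho_k(\beta,y)$, with $\rho_k$ homogeneous of degree $k$ in $y$. We use two classical facts (see \cite{gr}). The convergent power series in $(\beta,y)$ form a Noetherian local ring, whose maximal ideal we call $\mathfrak m$. By Krull's theorem, every ideal $\mathfrak b$ of this ring satisfies $\bigcap_r(\mathfrak b+\mathfrak m^r)=\mathfrak b$.

The ideal $\mathfrak a$ generated by all the $\rho_k$ is generated by $\rho_1,\dots,\rho_N$ for some $N$. For $k>N$, express $\rho_k$ in these generators and keep the terms of degree $k$ in $y$. The coefficients then have positive degree in $y$, so $\rho_k\in\mathfrak m\mathfrak a$. Hence $\sum_{k>N}\rho_k$ belongs to $\mathfrak m\mathfrak a+\mathfrak m^r$ for every $r$, and thus to $\mathfrak m\mathfrak a$. On a complex neighborhood of the origin we therefore have
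\[
\rho(\beta+y)-\rho(\beta)=\sum_{k=1}^N(1+e_k(\beta,y))\,\rho_k(\beta,y),
\]
with $e_k$ analytic and $e_k(0,0)=0$.

Let $p_n(z)=s_n^{-1}\sum_{k\le N}\rho_k(\beta_n,M_nz)$, and let $|p_n|$ be the largest modulus of its coefficients. The summands are the homogeneous parts of $p_n$. So $|g_n-p_n|\le o(1)|p_n|$ uniformly on compact subsets of $\mathbb C^d$.

The supremum over a real ball is a norm on polynomials of degree at most $N$. The hypothesis thus gives $c|p_n|\le C+o(1)|p_n|$, and $|p_n|$ is bounded. Along any subsequence on which $p_n$ converges, $g_n$ has the same limit, locally uniformly on $\mathbb C^d$. Cauchy's estimates give convergence of the derivatives. \qed

\subsection{Proof of Lemma \ref{id}}
(a) If $p$ is constant on $V$, the constant is $0$. Otherwise let $k\ge1$ be the degree of $p|_V$. Write $W$, in law, as a sum of $k$ i.i.d.\ vectors with support $S$. By continuity, $p(w_1+\dots+w_k)=0$ for all $w_1,\dots,w_k\in S$. Taking one difference in each variable gives
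\[
D^k(p|_V)[w_1-w_1',\dots,w_k-w_k']=0\qquad(w_j,w_j'\in S).
\]
Since $W$ is centered, $S-S$ spans $V$. So $D^k(p|_V)=0$, a contradiction.

(b) Take a small ball around $x$ at positive distance from $0$, and separate the jumps that fall in it. In law,
\[
W=W'+\eta_1+\dots+\eta_P,
\]
where $W'$, $P$ and the $\eta_j$ are independent, $P$ is Poisson with positive mean, and the $\eta_j$ have a common law whose support contains $x$.

The polynomial $w\mapsto D^2p(w)[x,x]$ is nonzero at $0\in V$. By (a), it is nonzero at $W$ with positive probability. The same is then true at $W_0=W'+\eta_1+\dots+\eta_{k_0}$ for some $k_0\ge0$.

By the differentiation theorem for measures, every probability measure $\lambda$ on $\R^d$ satisfies $\liminf_{r\to0}r^{-d}\lambda(B(w,r))>0$ at $\lambda$-almost every $w$. Choose such a point $w$ for the law of $W_0$, with $D^2p(w)[x,x]\ne0$. Then choose such a point $y$ for the law of $\eta_1$, so close to $x$ that $D^2p(w)[y,y]\ne0$. The polynomial $k\mapsto p(w+ky)$ has degree at least two, so $|p(w+ky)|\ge2ck^2$ for large $k$.

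Put $r=k^{-\deg p}$. Consider the event that $P=k_0+k$, that $|W_0-w|<r$, and that the last $k$ jumps lie within $r$ of $y$. Its probability is at least
\[
\PP(P=k_0+k)\,(cr^d)^{k+1}\ge e^{-Ck\log k}.
\]
On this event, $|p(W)-p(w+ky)|\le Ck^{\deg p-1}(k+1)r\le C$. Hence $|p(W)|>ck^2$ for large $k$. \qed

\end{document}
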